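# Strict Adaptation to $d$-Separators Takes Exactly Four Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

When an observed variable with $D$ values $d$-separates $K$ interventions from their outcome, the optimal regret over $T$ rounds falls from $\sqrt{KT}$ to $\sqrt{DT}$. Exploiting this possibility is known to have a price: an algorithm with regret $\sqrt{DT}$ under $d$-separation has worst-case regret at least $K\sqrt{T/D}$ without it. We show that the price disappears when the failure of $d$-separation is a random effect with bounded kurtosis. Up to logarithmic factors, one efficient algorithm has regret (a) $\sqrt{DT}$ under $d$-separation, (b) $\sqrt{KT}$ in expectation under every such random violation, and (c) $K\sqrt{T/D}$ in every environment. The algorithm is not told the size, covariance or distribution of the violation, and none of the three rates can be improved subject to the first. The fourth moment is the exact threshold. With only $\alpha\in(2,4)$ moments, the optimal exponent of $K$ in (b) is $2/\alpha$, and the same algorithm attains it.

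## 1 Introduction

An experimenter searching among $K$ interventions can save many trials if the interventions act only through an observed variable $Z$ with $D\ll K$ values. When the distribution of $Z$ under each intervention is known, regret $\tilde O(\sqrt{DT})$ is then achievable [1, 2]. The assumption may be false, however, and an algorithm that trusts it can settle on the wrong intervention forever.

Bilodeau, Wang and Roy [1] therefore asked for *strict adaptation*: regret $\sqrt{DT}$ when $Z$ is a $d$-separator, and the usual $\sqrt{KT}$ when it is not. They proved that this is impossible. Liu, Attias and Roy [3] then found the full trade-off, in which the product of the two worst-case regrets is of order $KT$.

Both arguments rest on a violation that is hidden in a rarely played action. Typical violations need not look like this. If each drug in a library has its own off-target effect, then the drug with the largest effect is hard to find, but the presence of off-target effects shows in almost any two drugs. This does not make the problem easy, because the effects may be small and the largest of $K$ effects may far exceed a typical one. The question is whether a violation that is large enough to matter is always cheap enough to notice.

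A rough calculation with $D=2$ suggests the answer. Suppose that the effects have typical size $\sigma$ and $\alpha$ moments, so that the largest can be $\Delta=\sigma K^{1/\alpha}$. Before discarding actions that appear $\Delta$-suboptimal, the experimenter must rule out effects of size $\sigma$. This takes $\sigma^{-2}$ plays and costs regret $K^{2/\alpha}/\Delta$. To guarantee regret $\sqrt{KT}$ it must be done down to $\Delta=\sqrt{K/T}$, where it costs $K^{2/\alpha-1/2}\sqrt T$. The cost is $O(\sqrt T)$ exactly when $\alpha\ge4$.

**Contributions.** We prove that this threshold is correct. We define *$\alpha$-diffuse* violations, which include the usual random-effects models at every scale. We give an algorithm, Audited Causal Elimination (ACE), that is strictly adaptive over $4$-diffuse violations for all $K$, $D$, $T$ and all distributions of $Z$. We also prove that no algorithm is strictly adaptive when $\alpha<4$. The table compares algorithms that are optimal under $d$-separation, omitting logarithms and the trivial cap $T$.

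| Environment | Previous best [3] | ACE | Lower bound |
|---|---|---|---|
| conditionally benign | $\sqrt{DT}$ | $\sqrt{DT}$ | $\sqrt{DT}$ [3] |
| diffuse, $\alpha\ge4$ | $K\sqrt{T/D}$ | $\sqrt{KT}$ | $\sqrt{KT}$ |
| diffuse, $2<\alpha<4$ | $K\sqrt{T/D}$ | $K^{2/\alpha}\sqrt T$ | $D^{1/2-2/\alpha}K^{2/\alpha}\sqrt T$ |
| arbitrary | $K\sqrt{T/D}$ | $K\sqrt{T/D}$ | $K\sqrt{T/D}$ [3] |

The main technical step is a test that uses $\tilde O(N)$ plays and either refutes $d$-separation or certifies that the *largest* of the $K$ prediction errors has mean square $\tilde O(\sqrt{DK}/N)$. Checking the actions one at a time gives only $K/N$.

**Impact.** The existing lower bounds suggest that an experimenter must choose between the benefit of a causal assumption and the guarantee available without it. Our results identify a broad class of failures for which no such choice is needed, and show that its boundary is set by the tails of the direct effects. Nothing is lost if the random-effects model is itself wrong, since ACE remains on the worst-case Pareto frontier.

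## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal A$ be a set of $K$ actions and $\mathcal Z$ a set of $D$ post-action contexts, where $2\le D\le K\le T$. An *environment* $\nu$ assigns to each action $a$ a distribution $\nu_a$ on $\mathcal Z\times[0,1]$. In round $t$, a possibly randomized policy $\pi$ selects $A_t$ and observes an independent draw $(Z_t,Y_t)\sim\nu_{A_t}$. With $\mu_a=\mathbb E_{\nu_a}Y$, the regret is
$$R_{\nu,\pi}(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_a-\mu_{A_t}\Big).$$

The policy knows the *marginals* $p_a(z)=\nu_a(Z=z)$. Without information about them, $d$-separation gives no minimax improvement [3]. The policy does not know the *response curves*
$$f_a(z)=\mathbb E_{\nu_a}[Y\mid Z=z],$$
which may be given any value in $[0,1]$ where $p_a(z)=0$. Thus $\mu_a=\langle p_a,f_a\rangle$.

An environment is *conditionally benign* [1] if the conditional law of $Y$ given $Z$ is the same for all actions. This holds when $Z$ is a $d$-separator, and it lets us take all the curves to be equal.

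For nonnegative $u,v\in\mathbb R^{\mathcal Z}$, write $|u|=\sum_z u(z)$ and let $u\wedge v$ be the coordinatewise minimum. The coordinate vectors are $e_z$. The notation $\tilde O$ hides powers of $\log T$ and constants depending only on the parameters $\alpha,\Lambda$ of Definition 3.1.

### 2.2 The Algorithm

Put $\iota=\lceil6\log T\rceil$ and let $\mathcal Q$ be the set of powers of two in $[1,4K]$. Ties are broken by a fixed order. ACE replaces each reward $Y$ by a Bernoulli$(Y)$ draw, so the law of an observation from $a$ depends only on $p_a$ and $f_a$.

**Measurements.** Consider pairs $(b_j,u_j)_{j\le J}$, where the actions $b_j$ need not be distinct, $0\le u_j\le p_{b_j}$, and the *mass* $M=\sum_j|u_j|$ is at most $1$. A *$\gamma$-measurement* of the target $\sum_j\langle u_j,f_{b_j}\rangle$ is defined as follows. If $\gamma>1$, it returns $0$ without playing. Otherwise, for each $j$, it plays $b_j$ for $n=\lceil8\iota/\gamma^2\rceil$ rounds, and it returns
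$$\min\Big\{M,\ \frac1n\sum_{j\le J}\ \sum_{t\text{ used for }j}Y_t\,\frac{u_j(Z_t)}{p_{b_j}(Z_t)}\Big\}.$$
For example, the single pair $(a,p_a)$ measures $\mu_a$.

**Geometry of a set of actions.** For nonempty $F\subseteq\mathcal A$, define the following objects from the marginals.

- The *anchor* $r(z)$ is an action of $F$ that maximizes $p_a(z)$.
- For $L\in\mathcal Q$, let $\mathrm{Top}_L(z)$ consist of the $\min\{L,|F|\}$ actions of $F$ with the largest $p_a(z)$. Put $H_L=\bigcup_z\mathrm{Top}_L(z)$ and $m_L(z)=\min_{a\in\mathrm{Top}_L(z)}p_a(z)$. Then $p_a\le m_L$ for all $a\in F\setminus H_L$.
- Let $w$ be the distribution on $\mathcal Z$ given by $w(z)=\frac1{2D}+\frac1{2|F|}\sum_{a\in F}p_a(z)$.
- If $|F|\ge2$, cover each $p_a$, $a\in F$, greedily by other actions. Start from $v_{a,0}=p_a$. For $j\ge1$, choose $b_{a,j}\in F\setminus\{a\}$ to maximize $|v_{a,j-1}\wedge p_{b_{a,j}}|$, and set
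$$u_{a,j}=v_{a,j-1}\wedge p_{b_{a,j}},\qquad v_{a,j}=v_{a,j-1}-u_{a,j}.$$

**ACE$(B)$.** The parameter $B\in[\sqrt{DT},T]$ is the regret that we accept in benign environments. The algorithm keeps a set $\mathcal A_k$ of *active* actions and a subset $F_k$ of *fresh* actions, starting from $\mathcal A_1=F_1=\mathcal A$. In phase $k=1,2,\dots$, it sets $\varepsilon=\varepsilon_k=2^{-k}$, $N=B/\varepsilon$ and $F=F_k$, and performs three steps. It stops after $T$ rounds.

1. **Estimate.** For $a\in\mathcal A_k\setminus F$, let $\hat\mu_a$ be an $\varepsilon$-measurement of $\mu_a$. For $a\in F$, let $\hat\mu_a$ be an $\varepsilon$-measurement of $\sum_zp_a(z)f_{r(z)}(z)$, using the pairs $(r(z),p_a(z)e_z)_{z\in\mathcal Z}$. All $a\in F$ share the same plays of the anchors.

2. **Audit.** Run the following tests. If any of them rejects, run UCB on $\mathcal A$ from scratch for the remaining rounds.

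   - *Direct test.* For each $L\in\mathcal Q$, put $\gamma^2=|H_L|/N$. For every $a\in H_L$, take a $\gamma$-measurement of $\mu_a$. Reject if it differs from $\hat\mu_a$ by more than $\varepsilon+\gamma$.
   - *Context test.* For all $L,h\in\mathcal Q$, put $\gamma^2=Lh/N$ and repeat the following $h\iota$ times. Draw $z\sim w$. For every $a\in\mathrm{Top}_L(z)$, take a $\gamma$-measurement of $m_L(z)f_a(z)$, using the pair $(a,m_L(z)e_z)$. Reject if two of these differ by more than $2\gamma\sqrt{m_L(z)}$.
   - *Overlap test.* For each $h\in\mathcal Q$ with $h\le D$, put $J=J_h=\lceil\sqrt{D/h}\rceil$ and $\gamma^2=\gamma_h^2=hJ_h/N$, and repeat the following $h$ times. Draw $a$ uniformly from $F$. Take $\gamma$-measurements of $\langle p_a-v_{a,J},f_a\rangle$ and of $\sum_{j\le J}\langle u_{a,j},f_{b_{a,j}}\rangle$. Reject if they differ by more than $2\gamma$.

3. **Eliminate.** Set $\mathcal A_{k+1}=\{a\in\mathcal A_k:\hat\mu_a\ge\max_{b\in\mathcal A_k}\hat\mu_b-4\varepsilon\}$ and $F_{k+1}=(F\cap\mathcal A_{k+1})\setminus r(\mathcal Z)$.

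The audit is skipped, and counts as passed, when $F$ is empty. The overlap test is skipped when $|F|=1$. Audit data are used only to decide whether to switch to UCB. The total computation is polynomial in $K$, $D$ and $T$.

## 3 Diffuse Violations

Fix the marginals. A *prior* $\Pi$ is a distribution over environments with these marginals, together with their response curves. Write $R_{\Pi,\pi}(T)=\mathbb E_{\nu\sim\Pi}R_{\nu,\pi}(T)$. The environment is drawn once, regret is measured against the best action of the realized environment, and the policy does not know $\Pi$.

**Definition 3.1.** Let $\alpha>2$ and $\Lambda\ge1$. A prior is *$(\alpha,\Lambda)$-diffuse* if there are a vector $\theta\in\mathbb R^{\mathcal Z}$ and a seminorm $s$ on $\mathbb R^{\mathcal Z}$ such that, for every action $a$ and every $u\ge0$, almost surely
$$\mathrm{Var}\big(\langle u,f_a\rangle\mid f_{-a}\big)\ge s(u)^2,\qquad\mathbb E\big[\,|\langle u,f_a-\theta\rangle|^\alpha\mid f_{-a}\big]\le\Lambda^\alpha s(u)^\alpha.\tag{1}$$
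Here $f_{-a}$ denotes the curves of the other actions.

For i.i.d. curves and $\alpha=4$, condition (1) holds whenever the weighted averages of a curve have kurtosis at most $\Lambda^4$. The baseline $\theta$ is arbitrary. The seminorm $s$, which describes the size and covariance of the violation, is also arbitrary. In particular, it may be zero or may shrink with $T$, so we assume no separation from the benign case.

**Proposition 3.2.** *Let $\alpha\in(2,4]$. The following priors are $(\alpha,\Lambda)$-diffuse, provided that the curves take values in $[0,1]$.*

1. *A point mass on a conditionally benign environment, with $\Lambda=1$.*
2. *I.i.d. curves from any log-concave distribution, with $\Lambda$ a universal constant.*
3. *The curves $f_a=\theta+\sum_i\eta_{a,i}g_i$, where the finitely many $g_i\in\mathbb R^{\mathcal Z}$ are fixed, and the $\eta_{a,i}$ are independent and centred with variance $\sigma_i^2$ and $\|\eta_{a,i}\|_{L^\alpha}\le\Lambda_0\sigma_i$. Here $\Lambda=4\Lambda_0$.*
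4. *The curves $f_a=\theta+\sigma(g_a+\zeta_a\mathbf 1)$, where the $g_a\in[-1,1]^{\mathcal Z}$ are arbitrary and the $\zeta_a$ are independent uniform signs. Here $\Lambda=2$.*

Item 2 covers a hidden mediator whose conditional probability tables are i.i.d. and log-concave across actions, since each curve is a linear image of its table. Item 3 covers a direct edge from the action to the reward, with random main effects and interactions. Item 4 allows an adversarial violation that is perturbed at its own scale.

## 4 Adaptive Results

All proofs are in the appendices.

**Theorem 4.1.** *For all marginals and all $B\in[\sqrt{DT},T]$, the policy $\pi=\mathrm{ACE}(B)$ satisfies the following bounds simultaneously.*

*(a) If $\nu$ is conditionally benign, then $R_{\nu,\pi}(T)=\tilde O(B)$.*

*(b) For every $\nu$, $R_{\nu,\pi}(T)=\tilde O(B+KT/B)$.*

*(c) If $\Pi$ is $(\alpha,\Lambda)$-diffuse with $\alpha\in(2,4]$, then*
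$$R_{\Pi,\pi}(T)=\tilde O\big(B+\sqrt{KT}+D^{1/2}K^{2/\alpha}\,T/B\big).$$

*(d) If, in addition, the coordinates of each $f_a$ are uncorrelated given $f_{-a}$, then $D^{1/2}$ in (c) can be replaced by $D^{1-2/\alpha}$.*

Taking $B=\sqrt{DT}$ and $\alpha=4$ gives our main guarantee.

**Corollary 4.2 (Strict adaptation).** *$\mathrm{ACE}(\sqrt{DT})$ has regret $\tilde O(\sqrt{DT})$ in every conditionally benign environment, $\tilde O(\sqrt{KT})$ under every $(4,\Lambda)$-diffuse prior, and $\tilde O(K\sqrt{T/D})$ in every environment.*

ACE takes none of $\alpha$, $\Lambda$, $\theta$ and $s$ as input. Regret is linear in $\Pi$, so the bounds extend to mixtures of $(\alpha,\Lambda)$-diffuse priors, such as hierarchical models with any hyperprior on the scale. The expectation over $\Pi$ cannot be replaced by a supremum over its support. Indeed, a diffuse prior can have full support, and then the lower bounds of [1, 3] apply.

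The difficulty in Theorem 4.1 is that the violation may be concentrated on an unknown set of contexts, with unknown correlations, while the marginals overlap in arbitrary ways. The audit splits each marginal into two parts. The part covered by $J$ other actions can be compared with those actions at a cost proportional to $J$. The uncovered parts are nearly disjoint. Hence they can carry many large effects only if the total variance over contexts is large, which the context test detects. Balancing these two costs yields the $\ell_4$ bound in Lemma B.6.

## 5 Limits of Adaptivity

Diffuse priors are as hard as arbitrary environments in the minimax sense, so the middle rate of Corollary 4.2 is optimal. Below, $c>0$ denotes a universal constant.

**Proposition 5.1.** *Let $K\ge4$. For all marginals there is a prior, $(\alpha,2)$-diffuse for every $\alpha>2$, under which every policy has regret at least $c\sqrt{KT}$.*

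**Theorem 5.2.** *For all $\alpha>2$, $K$ and $D$, there are marginals with the following property. Suppose that a policy has regret at most $R_0>0$ in every conditionally benign environment. Suppose also that it has regret at most $R_1>0$ under every $(\alpha,2)$-diffuse prior whose curves are i.i.d. with independent coordinates. Then*
$$R_1\ge c\min\big\{T,\ D^{1-2/\alpha}K^{2/\alpha}\,T/R_0\big\}.$$

These two bounds match Theorem 4.1(a) and (d). They therefore determine, up to logarithms, the Pareto frontier for effects that are uncorrelated across contexts. As $\alpha\downarrow2$, the product $D^{1-2/\alpha}K^{2/\alpha}T$ tends to the worst-case product $KT$.

**Corollary 5.3 (Four-moment threshold).** *Fix $\alpha>2$ and $\Lambda\ge2$. The following are equivalent.*

1. *Some algorithm has regret $\tilde O(\sqrt{DT})$ in all conditionally benign environments and $\tilde O(\sqrt{KT})$ under all $(\alpha,\Lambda)$-diffuse priors, for all $K$, $D$, $T$ and marginals.*
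2. *$\alpha\ge4$.*

The threshold also governs each fixed shape of random effect. Let $\xi$ be a symmetric, nonconstant random variable with finite variance, and let $[x]$ denote $x$ clipped to $[-\frac14,\frac14]$. Let $\mathscr S(\xi)$ be the family of priors
$$f_a(z)=\theta(z)+[\sigma_z\xi_{a,z}],\qquad\theta\in[\tfrac14,\tfrac34]^{\mathcal Z},\quad\sigma_z\ge0,$$
where the $\xi_{a,z}$ are independent copies of $\xi$.

**Theorem 5.4.** *Let $\alpha\in(2,4]$. The following hold with constants that may depend on $\xi$ and $\alpha$.*

*(a) If $\mathbb E|\xi|^\alpha<\infty$, then $\mathrm{ACE}(\sqrt{DT})$ has regret $\tilde O(K^{2/\alpha}\sqrt T)$ throughout $\mathscr S(\xi)$.*

*(b) Suppose that $\mathbb E|\xi|^{\alpha'}=\infty$ for some $\alpha'\in(2,\alpha)$. Then, for $D=2$ and infinitely many $K$, there are marginals for which every policy with benign regret at most $R_0$ has regret $\Omega(\min\{T,K^{2/\alpha}T/R_0\})$ under some prior in $\mathscr S(\xi)$.*

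For example, Student-$t$ effects with five degrees of freedom permit strict adaptation. With three degrees of freedom, optimality under $d$-separation raises the best possible exponent of $K$ to $2/3$.

## 6 Related Work

The causal bandit model used here goes back to Lattimore, Lattimore and Reid [4], who shared data between actions by importance weighting on contexts. Lu et al. [2] proved the $\sqrt{DT}$ rate, and Eldowa et al. [5] refined its dependence on the marginals. These results assume the causal structure. The closest works to ours are [1] and [3]. The conditionally benign property, the question of strict adaptation and the design of testing before switching to UCB come from [1]. The rates in Theorem 4.1(a) and (b) were first attained in [3], by a different algorithm. To our knowledge, parts (c) and (d) and the moment threshold are new.

Worst-case prices of adaptation are also known for favoured arms [6], unknown smoothness [7] and an unknown number of reward parents [8]. Our lower bound uses the safe-action construction of [1, 3, 6], with a heavy-tailed random effect in place of a single hidden action. Gur, Momeni and Wager [9] showed that self-similarity restores adaptation to smoothness. Diffuseness plays a comparable role for causal structure.

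Random departures from exact mediation are standard in the meta-analysis of surrogate endpoints [10] and in the study of invalid instruments [11]. In bandits, random effects have been used to share information between actions [12], with guarantees that take the variance components as known. The idea that violations of independence are generic underlies faithfulness, which does not give uniformly consistent causal inference [13]. Our bounds are uniform over the size of the violation because, as observed in [1], only violations that affect decisions must be detected.

Our algorithm also uses action elimination [14] and Levin's strategy of sampling many items coarsely and few items precisely (see [15]).

## 7 Discussion

The known price of adapting to a $d$-separator comes from violations in which a few direct effects far exceed the rest. Bounded kurtosis removes that price, and no lower-order moment condition does.

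Three questions remain. For $\alpha<4$ and effects correlated across contexts, our bounds agree in $K$ and $T$ but differ by a factor of $D^{2/\alpha-1/2}$. We have assumed exact marginals, whereas [1, 3] also treat approximate ones. Finally, it is open whether a similar threshold governs adaptation among many candidate separators. We have not optimized constants or logarithmic factors.

## References

[1] B. Bilodeau, L. Wang and D. M. Roy. Adaptively exploiting $d$-separators with causal bandits. NeurIPS, 2022.

[2] Y. Lu, A. Meisami, A. Tewari and Z. Yan. Regret analysis of bandit problems with causal background knowledge. UAI, 2020.

[3] Z. Liu, I. Attias and D. M. Roy. Causal bandits: the Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. ICML, 2024.

[4] F. Lattimore, T. Lattimore and M. D. Reid. Causal bandits: learning good interventions via causal inference. NeurIPS, 2016.

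[5] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

[6] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[7] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.

[8] M. Shahverdikondori, J. Etesami and N. Kiyavash. Graph learning is suboptimal in causal bandits. AISTATS, 2026.

[9] Y. Gur, A. Momeni and S. Wager. Smoothness-adaptive contextual bandits. Operations Research, 2022.

[10] M. J. Daniels and M. D. Hughes. Meta-analysis for the evaluation of potential surrogate markers. Statistics in Medicine, 1997.

[11] M. Kolesár, R. Chetty, J. Friedman, E. Glaeser and G. W. Imbens. Identification and inference with many invalid instruments. Journal of Business & Economic Statistics, 2015.

[12] R. Zhu and B. Kveton. Random effect bandits. AISTATS, 2022.

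[13] J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman. Uniform consistency in causal inference. Biometrika, 2003.

[14] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[15] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[17] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

## Appendix A: Proof of Proposition 3.2

For item 1, let $\theta$ be the common curve and take $s=0$.

For items 2 and 3, let $\theta=\mathbb Ef_a$ and let $s(u)$ be the standard deviation of $\langle u,f_a\rangle$. Neither depends on $a$. In item 2, the variable $X=\langle u,f_a-\theta\rangle$ is log-concave, so $\|X\|_{L^4}\le C\|X\|_{L^2}$ for a universal constant $C$ [16]. In item 3, symmetrization, Khintchine's inequality and the triangle inequality in $L^{\alpha/2}$ give, for independent centred $X_i$,
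$$\Big\|\sum_iX_i\Big\|_{L^\alpha}\le2\sqrt{\alpha-1}\,\Big(\sum_i\|X_i\|_{L^\alpha}^2\Big)^{1/2}.$$
Apply this with $X_i=\eta_{a,i}\langle u,g_i\rangle$.

For item 4, take $s(u)=\sigma|\langle u,\mathbf1\rangle|$. For $u\ge0$, the variance in (1) equals $s(u)^2$, and $|\langle u,f_a-\theta\rangle|\le2s(u)$. ∎

## Appendix B: Proof of Theorem 4.1

Put $\delta=e^{-\iota}\le T^{-6}$. Note that $|\mathcal Q|\le\iota$ and $\max\mathcal Q>2K$. Step 1 of phase $k$ takes at least $4^k$ rounds, so ACE enters at most $k^*=\lceil\log_4T\rceil\le\iota$ phases. In these phases $N\le2T^{3/2}$, so $\delta\le1/N$.

We analyze the *uninterrupted run*, which performs all of phases $1,\dots,k^*$ and ignores both the horizon and any rejections. The actual run follows it until the first rejection or until round $T$.

### B.1 Basic Estimates

Call a $\gamma$-measurement of mass $M$ *accurate* if its error is at most $\gamma\sqrt M$.

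**Lemma B.1.** *Given the environment and the past, a $\gamma$-measurement is accurate with probability at least $1-2\delta$. It uses at most $9\iota/\gamma^2$ rounds per pair.*

*Proof.* The target and the output lie in $[0,M]$, so accuracy is automatic if $\gamma\ge\sqrt M$. Otherwise, the summands are independent and lie in $[0,1]$. Their total mean is $n$ times the target, so their total variance is at most $nM$. By Bernstein's inequality, with probability at least $1-2\delta$ the error is at most
$$\sqrt{2M\iota/n}+2\iota/(3n)\le\gamma\sqrt M/2+\gamma^2/12\le\gamma\sqrt M.$$
Truncation at $M$ cannot increase the error. The bound on the number of rounds is immediate. ∎

Each phase makes $O(\iota^2K^2)$ measurements. Hence the event $\mathcal E$ that all measurements are accurate satisfies $T\,\mathbb P(\mathcal E^c)=O(1)$.

Every active action that is not fresh was once an anchor, so $|\mathcal A_k\setminus F_k|\le D(k-1)$. Step 1 therefore takes $\tilde O(D/\varepsilon^2)$ rounds. For each choice of their parameters, the three tests take at most $9\iota N$, $9\iota^2N$ and $18\iota N$ rounds respectively. Thus
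$$\text{phase $k$ lasts }\tilde O\big(D/\varepsilon_k^2+B/\varepsilon_k\big)\text{ rounds.}\tag{2}$$

Define the *excess error* of phase $k$ by
$$X_k=\Big(\max_{a\in\mathcal A_k}|\hat\mu_a-\mu_a|-\varepsilon_k\Big)_+\le1.$$
Let $G_k$ be the event that all measurements of phase $k$ are accurate and its audit passes.

**Proposition B.2.** *For every $k\le k^*$, we have $\mathbb E[X_k^2\mathbf 1_{G_k}]=\tilde O(\Gamma\varepsilon_k/B)$. Here $\Gamma$ equals $K$, $D^{1/2}K^{2/\alpha}$ and $D^{1-2/\alpha}K^{2/\alpha}$ in cases (b), (c) and (d) of Theorem 4.1 respectively.*

### B.2 What the Audit Certifies

We now prove Proposition B.2. Fix $k$. On $G_k$, every action in $\mathcal A_k\setminus F$ has error at most $\varepsilon$, so we may assume that $F$ is nonempty. On $G_k$, the direct test gives, for every $L\in\mathcal Q$,
$$|\hat\mu_a-\mu_a|\le\varepsilon+2\sqrt{|H_L|/N}\qquad\text{for all }a\in H_L.\tag{3}$$
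For $L=\max\mathcal Q$ we have $H_L=F$, which proves case (b).

From now on, let $\Pi$ be diffuse. Condition on the data collected in Step 1 of phases $1,\dots,k-1$. These data determine $\mathcal A_k$ and $F$. We do not condition on earlier audits. All probabilities in the rest of this subsection are conditional in this sense. Put
$$\rho=(12\Lambda^2)^{-\alpha/(\alpha-2)}.$$

**Lemma B.3.** *Condition (1) still holds for every $a\in F$. Moreover, if $a\in F$, $u\ge0$ and $x$ is a function of $f_{-a}$, then*
$$\mathbb P\big(|\langle u,f_a\rangle-x|\ge s(u)/2\ \big|\ f_{-a}\big)\ge\rho.$$

*Proof.* No action of $F$ was played in Step 1 of an earlier phase. The likelihood of the conditioning data therefore does not involve $f_a$. By Bayes' rule, the law of $f_a$ given $f_{-a}$ is unchanged.

For the second claim, assume $s(u)>0$ and work conditionally on $f_{-a}$. Let $V=\langle u,f_a\rangle-x$. By (1), we have $\|V\|_{L^2}\ge s(u)$ and $|\langle u,\theta\rangle-x|\le\|V\|_{L^2}+\Lambda s(u)$. Hence $\|V\|_{L^\alpha}\le\|V\|_{L^2}+2\Lambda s(u)\le3\Lambda\|V\|_{L^2}$. For the event $E=\{|V|\ge\|V\|_{L^2}/2\}$, Hölder's inequality gives
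$$\tfrac34\|V\|_{L^2}^2\le\mathbb E[V^2\mathbf 1_E]\le9\Lambda^2\|V\|_{L^2}^2\,\mathbb P(E)^{1-2/\alpha}.$$
Thus $\mathbb P(E)\ge\rho$. ∎

Let $L$ be the smallest element of $\mathcal Q$ that is at least $1+\iota/\rho$, or $\max\mathcal Q$ if there is none. In both cases $L\le4\iota/\rho$. Put $U=F\setminus H_L$. Note that $|H_L|\le DL$ and $D\le\Gamma$. If $U$ is empty, then (3) gives the required bound.

Suppose that $U$ is nonempty. Then $L\ge1+\iota/\rho$, and every set $\mathrm{Top}_L(z)$ has exactly $L$ elements. Write $m=m_L$ and define
$$\tau_z=m(z)\,s(e_z)^2,\qquad\tau=\sum_z\tau_z,\qquad S_h=\{a\in F:s(p_a-v_{a,J_h})>8\gamma_h\}.$$
Call $F$ *tame* if both of the following hold.

- **(T1)** $w(\{z:\tau_z>64Lh/N\})<1/h$ for all $h\in\mathcal Q$.
- **(T2)** $|S_h|<64\iota K/(\rho h)$ for all $h\in\mathcal Q$ with $h\le D$.

Tameness is determined by the conditioning data.

**Lemma B.4.** *If $F$ is not tame, then $\mathbb P(G_k)\le2\delta$.*

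*Proof.* The contexts and actions drawn by the audit are independent of the curves.

Suppose that (T1) fails at $h$. With probability at least $1-(1-1/h)^{h\iota}\ge1-\delta$, the context test with parameters $(L,h)$ draws some $z$ with $\tau_z>64\gamma^2$. Condition on the first such $z$, and fix one action of $\mathrm{Top}_L(z)$. Apply Lemma B.3 to the other $L-1$ actions in turn. With probability at least $1-(1-\rho)^{L-1}\ge1-\delta$, one of their curves differs at $z$ from that of the fixed action by at least $s(e_z)/2$. The two targets then differ by at least
$$m(z)s(e_z)/2=\sqrt{m(z)\tau_z}/2>4\gamma\sqrt{m(z)}.$$
If the measurements are accurate, the test rejects.

Now suppose that (T2) fails at $h$. Let $J=J_h$ and $t=\lceil\iota/\rho\rceil$. Then $|S_h|\ge32tK/h$ and $J\le2\sqrt{D/h}\le2K/h$. Consider the $h$ draws of the overlap test in order. Call a draw $a$ *useful* if $a\in S_h$ and $a$ is not among $a',b_{a',1},\dots,b_{a',J}$ for any earlier useful draw $a'$.

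Until $t$ useful draws have occurred, at most $t(J+1)\le4tK/h\le|S_h|/2$ actions are excluded. The next draw is then useful with probability at least $|S_h|/(2K)\ge16t/h$. By comparison with a binomial variable of mean $16t$ and Chernoff's bound, there are at least $t$ useful draws with probability at least $1-e^{-2t}\ge1-\delta$.

Condition on the draws. For a useful draw $a$, consider the contrast
$$C_a=\langle p_a-v_{a,J},f_a\rangle-\sum_{j\le J}\langle u_{a,j},f_{b_{a,j}}\rangle.$$
The subtracted sum and the contrasts of all earlier useful draws are functions of $f_{-a}$. By Lemma B.3 and the definition of $S_h$, we have $|C_a|>4\gamma_h$ with probability at least $\rho$ given those earlier contrasts. Hence, if there are at least $t$ useful draws, some contrast exceeds $4\gamma_h$ in absolute value with probability at least $1-(1-\rho)^t\ge1-\delta$. If the measurements are accurate, the test rejects. ∎

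The overlap test controls the covered parts of the marginals. The next lemma controls what is left.

**Lemma B.5.** *For every $J\ge1$, fewer than $J$ actions $a\in U$ satisfy $s(v_{a,J})^2>2\tau/J$.*

*Proof.* Write $v_a=v_{a,J}$. For $b\in F\setminus\{a\}$ and $j\le J$, the greedy choice gives $|u_{a,j}|\ge|v_{a,j-1}\wedge p_b|\ge|v_a\wedge p_b|$. Since $\sum_j|u_{a,j}|\le1$, it follows that $|v_a\wedge p_b|\le1/J$.

For $a,b\in U$ we have $v_a,v_b\le m$. Summing only over contexts with $m(z)>0$, we obtain
$$\sum_z\frac{v_a(z)v_b(z)}{m(z)}\le|v_a\wedge v_b|\le\begin{cases}1&\text{if }a=b,\\1/J&\text{if }a\ne b.\end{cases}$$
Let $S\subseteq U$ have $J$ elements. The triangle inequality for $s$ and the Cauchy–Schwarz inequality give
$$\sum_{a\in S}s(v_a)\le\sum_zs(e_z)\sum_{a\in S}v_a(z)\le\sqrt\tau\,\Big(\sum_{a,b\in S}\sum_z\frac{v_a(z)v_b(z)}{m(z)}\Big)^{1/2}\le\sqrt{2J\tau}.$$
So some $a\in S$ has $s(v_a)^2\le2\tau/J$. ∎

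**Lemma B.6.** *Write $s_a=s(p_a)$. If $F$ is tame, then*
$$\sum_zw(z)\tau_z=\tilde O(1/N),\qquad\max_{a\in U}s_a^2\le\tau=\tilde O(D/N),\qquad\sum_{a\in U}s_a^4=\tilde O(DK/N^2).$$

*Proof.* Since $w\ge1/(2D)$ and $\max\mathcal Q>2D$, the set in (T1) is empty for $h=\max\mathcal Q$. Summing over dyadic levels gives
$$\sum_zw(z)\tau_z\le\frac{64L}N+\sum_{h\in\mathcal Q}\frac{128Lh}N\cdot\frac1h\le\frac{192\iota L}N.$$
Therefore $\tau\le c_1D/N$, where $c_1=384\iota L$. For $a\in U$, Jensen's inequality and $p_a\le m$ give
$$s_a^2\le\Big(\sum_zp_a(z)s(e_z)\Big)^2\le\sum_zp_a(z)s(e_z)^2\le\tau.$$

Fix $h\in\mathcal Q$ with $h\le D$. Then $\gamma_h^2\le2\sqrt{Dh}/N$ and $\tau/J_h\le c_1\sqrt{Dh}/N$. Put $c_2=256+4c_1$ and $c_3=66\iota/\rho$. By (T2) and Lemma B.5, all but at most $|S_h|+J_h\le c_3K/h$ actions of $U$ satisfy
$$s_a^2\le2s(p_a-v_{a,J_h})^2+2s(v_{a,J_h})^2\le128\gamma_h^2+4\tau/J_h\le c_2\sqrt{Dh}/N.$$

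Let $x_a=s_a^4N^2/(c_2^2D)$. We have shown that $x_a\le D$ for all $a\in U$, and that $x_a>h$ for at most $c_3K/h$ of these actions. Hence
$$\sum_{a\in U}x_a\le K+\sum_{h\in\mathcal Q,\ h\le D}2h\cdot\frac{c_3K}h\le(1+2\iota c_3)K.\qquad∎$$

We can now finish the proof of Proposition B.2. If $F$ is not tame, Lemma B.4 gives $\mathbb E[X_k^2\mathbf 1_{G_k}]\le2\delta\le2/N$. Suppose that $F$ is tame, and define
$$W_1=\max_{a\in U}|\langle p_a,f_a-\theta\rangle|,\qquad W_2=\Big(\sum_zm(z)\big(f_{r(z)}(z)-\theta(z)\big)^2\Big)^{1/2}.$$
For $a\in U$, Jensen's inequality and $p_a\le m$ show that
$$\Big|\mu_a-\sum_zp_a(z)f_{r(z)}(z)\Big|\le W_1+W_2.$$
Together with (3), this gives $X_k\le2\sqrt{DL/N}+W_1+W_2$ on $G_k$.

The anchors and the actions of $U$ belong to $F$, so (1) applies to them. Thus $\mathbb EW_2^2\le\Lambda^2\tau=\tilde O(D/N)$, and
$$\mathbb EW_1^2\le(\mathbb EW_1^\alpha)^{2/\alpha}\le\Lambda^2\Big(\sum_{a\in U}s_a^\alpha\Big)^{2/\alpha}.$$
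In case (c), Hölder's inequality and Lemma B.6 give
$$\Big(\sum_{a\in U}s_a^\alpha\Big)^{2/\alpha}\le K^{2/\alpha-1/2}\Big(\sum_{a\in U}s_a^4\Big)^{1/2}=\tilde O\big(D^{1/2}K^{2/\alpha}/N\big).$$

In case (d), both inequalities of (1) give, for $a\in U$,
$$s_a^2\le\sum_zp_a(z)^2\,\mathrm{Var}(f_a(z)\mid f_{-a})\le\Lambda^2\sum_zp_a(z)\tau_z.$$
By the definition of $w$, it follows that $\sum_{a\in U}s_a^2\le2\Lambda^2K\sum_zw(z)\tau_z=\tilde O(K/N)$. Therefore
$$\Big(\sum_{a\in U}s_a^\alpha\Big)^{2/\alpha}\le\tau^{1-2/\alpha}\Big(\sum_{a\in U}s_a^2\Big)^{2/\alpha}=\tilde O\big(D^{1-2/\alpha}K^{2/\alpha}/N\big).$$

In both cases $\mathbb E[X_k^2\mathbf 1_{G_k}]=\tilde O(\Gamma/N)$. Averaging over the conditioning data and substituting $N=B/\varepsilon_k$ proves Proposition B.2. ∎

### B.3 From the Certificate to Regret

Let $\mu_k^*=\max_{a\in\mathcal A_k}\mu_a$. All estimates of phase $k$ have error at most $\varepsilon_k+X_k$, so every $a\in\mathcal A_{k+1}$ has $\mu_a\ge\mu_k^*-6\varepsilon_k-2X_k$. There are two cases.

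- If $X_k\le\varepsilon_k$, then the best active action survives, and all survivors are within $8\varepsilon_k$ of $\mu_k^*$.
- If $X_k>\varepsilon_k$, then all survivors are within $8X_k\le8X_k^2/\varepsilon_k$ of $\mu_k^*$.

In both cases $\mu_{k+1}^*\ge\mu_k^*-8X_k^2/\varepsilon_k$. It follows that every $a\in\mathcal A_k$ satisfies
$$\mu_1^*-\mu_a\le16\varepsilon_k+8\sum_{j<k}X_j^2/\varepsilon_j.\tag{4}$$

Phase $k$ plays only actions of $\mathcal A_k$. If the actual run reaches phase $k$ and $\mathcal E$ holds, then $G_j$ holds for all $j<k$. We sum (4) over the rounds before any switch.

By (2), the first term of (4) contributes $\tilde O(\sqrt{DT}+B)$ over the phases with $\varepsilon_k\ge\sqrt{D/T}$. It contributes at most $16\sqrt{DT}$ over the remaining phases. On $\mathcal E$, the second term contributes at most $8T\sum_{j\le k^*}X_j^2\mathbf 1_{G_j}/\varepsilon_j$, whose expectation is $\tilde O(\Gamma T/B)$ by Proposition B.2.

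The event $\mathcal E^c$ contributes $O(1)$. After a switch, UCB has regret $O(\sqrt{KT\log T})$ in every environment [17, Theorem 7.2]. The total is
$$\tilde O\big(B+\sqrt{KT}+\Gamma T/B\big).$$
This proves (c) and (d). It also proves (b), since $\sqrt{KT}\le B+KT/B$.

For (a), all curves are equal. The target of $\hat\mu_a$ is then $\mu_a$, and every comparison in the audit is between measurements of the same target. On $\mathcal E$, no test rejects and every $X_k$ is zero. Only the first term of (4) remains, so the regret is $\tilde O(B)$. ∎

## Appendix C: Proofs for Section 5

All rewards in this appendix are Bernoulli. We use Pinsker's inequality and the divergence decomposition [17, Lemma 15.1]. The latter states that the KL divergence between the laws of the history in two environments is the sum of the per-action divergences, weighted by the expected numbers of plays in the first environment.

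### C.1 Proof of Proposition 5.1

Put $\Delta=\frac1{12}\sqrt{K/T}$ and
$$f_a=\big(\tfrac12+2\Delta\zeta_a+\Delta\chi_a\big)\mathbf1,$$
where the $\zeta_a$ are uniform signs, the $\chi_a$ are Bernoulli$(1/K)$, and all are independent. Condition (1) holds with $\theta=\frac12\mathbf1$, $s(u)=2\Delta|\langle u,\mathbf1\rangle|$ and $\Lambda=2$.

We follow the argument of [18]. With probability at least $1/2$, the set $\mathcal A_+=\{a:\zeta_a=1\}$ has size $n\ge K/2\ge2$. Fix such a $\zeta$. Let $\mathbb E_0$ refer to $\chi=0$, and let $\mathbb E_a$ refer to the case in which only $\chi_a$ is nonzero. Let $T_a$ count the plays of $a$. The divergence per play of $a$ is at most $6\Delta^2$, so Pinsker's and Jensen's inequalities give
$$\frac1n\sum_{a\in\mathcal A_+}\mathbb E_aT_a\le\frac Tn+T\sqrt{3\Delta^2T/n}\le\frac{3T}4.$$
The average regret over these $n$ environments is therefore at least $\Delta T/4$. Given $\zeta$, each of them has probability at least $1/(eK)$. The regret under the prior is thus at least $\Delta T/(16e)$. ∎

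### C.2 A Common Construction

Label the contexts $0,\dots,D-1$ and put $\lambda=\lfloor(K-1)/(D-1)\rfloor\ge K/(2D)$. For each $z\ge1$, let a group of $\lambda$ actions produce context $z$ deterministically. Let the remaining actions, of which there is at least one, produce context $0$.

For $\Delta\in(0,1/8]$, let $\nu^0$ be the benign environment with curve $\theta(0)=\frac12+\Delta$ and $\theta(z)=\frac12$ for $z\ge1$. Let $\eta$ be a random variable such that
$$|\eta|\le\tfrac14,\qquad\mathbb P(\eta\ge2\Delta)\ge\tfrac1{2\lambda},\qquad\mathbb E\eta^2\le\kappa\Delta^2.\tag{5}$$
For $z\ge1$, let $\Pi_z$ be the prior $f_a=\theta+\eta_ae_z$, where the $\eta_a$ are independent copies of $\eta$.

**Lemma C.1.** *Let $0<R_1\le T/160$ and $\Delta=20R_1/T$. Suppose that a policy has regret at most $\min\{R_0,R_1\}$ in $\nu^0$, and at most $R_1$ under every $\Pi_z$. Then $R_0R_1\ge(D-1)T/(1120\kappa)$.*

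*Proof.* Let $T_z$ count the plays in group $z$. Each such play costs $\Delta$ in $\nu^0$, so some $z\ge1$ has
$$\mathbb E_{\nu^0}T_z\le\frac{\min\{R_0,R_1\}}{\Delta(D-1)}.$$
Let $Q_1$ be the joint law of $(\eta_a)_a$ and the history under $\Pi_z$. Let $Q_0$ be their joint law when the history is instead generated by $\nu^0$, independently of $(\eta_a)_a$. For $|x|\le\frac14$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le4x^2$. Hence
$$\mathrm{KL}(Q_0\,\|\,Q_1)\le4\kappa\Delta^2\,\mathbb E_{\nu^0}T_z\le\frac{80\kappa R_0R_1}{(D-1)T}.$$

Let $E$ be the event that $T_z\le T/2$ and that $\eta_a\ge2\Delta$ for some $a$ in group $z$. By (5) and Markov's inequality, $Q_0(E)\ge1-e^{-1/2}-0.1\ge0.29$.

Under $Q_1$, on $E$, every play outside group $z$ has gap at least $\Delta$, so the gaps sum to at least $\Delta T/2=10R_1$. Thus $Q_1(E)\le0.1$. Pinsker's inequality gives $\mathrm{KL}(Q_0\,\|\,Q_1)\ge2(0.19)^2\ge1/14$, and the claim follows. ∎

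### C.3 Proofs of Theorem 5.2 and Corollary 5.3

For Theorem 5.2, we may assume $R_1\le T/160$. Put $\Delta=20R_1/T$ and $\sigma=2\Delta\lambda^{-1/\alpha}$. Let $\eta$ be symmetric, with $|\eta|=2\Delta$ with probability $1/\lambda$ and $|\eta|=\sigma$ otherwise. Then $\mathrm{Var}\,\eta\ge\sigma^2$ and $\mathbb E|\eta|^\alpha\le2\sigma^\alpha$.

Each $\Pi_z$ is therefore $(\alpha,2)$-diffuse with $s(u)=\sigma|u(z)|$, and its curves are i.i.d. with independent coordinates. The point mass on $\nu^0$ belongs to the same class of priors, so the regret in $\nu^0$ is at most $\min\{R_0,R_1\}$. Since $\mathbb E\eta^2\le2\sigma^2$, condition (5) holds with $\kappa=8\lambda^{-2/\alpha}$. Lemma C.1 gives
$$R_0R_1\ge\frac{(D-1)\lambda^{2/\alpha}T}{8960}\ge\frac{D^{1-2/\alpha}K^{2/\alpha}T}{35840}.\qquad∎$$

For Corollary 5.3, first let $\alpha\ge4$. Every $(\alpha,\Lambda)$-diffuse prior is then $(4,\Lambda)$-diffuse, and Corollary 4.2 applies. Now let $\alpha<4$, and take $D=2$ and $T=K^2$. By Theorem 5.2, benign regret $\tilde O(\sqrt T)$ forces regret at least $K^{1+2/\alpha}$, up to logarithmic factors, under some $(\alpha,2)$-diffuse prior. This exceeds $\sqrt{KT}=K^{3/2}$ by a power of $K$. ∎

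### C.4 Proof of Theorem 5.4

(a) Choose $t_0>0$ with $q_0=\mathbb P(|\xi|\ge t_0)>0$. For every $\sigma>0$,
$$\big\|[\sigma\xi]\big\|_{L^\alpha}\le\min\{\sigma\|\xi\|_{L^\alpha},\tfrac14\},\qquad\big\|[\sigma\xi]\big\|_{L^2}\ge\sqrt{q_0}\,\min\{\sigma t_0,\tfrac14\}.$$
The ratio of these norms is bounded uniformly in $\sigma$, and $[\sigma\xi]$ is centred by symmetry. Apply item 3 of Proposition 3.2 with the vectors $e_z$, and then Theorem 4.1(c).

(b) There are arbitrarily large $t$ with $\mathbb P(\xi\ge t)\ge t^{-\alpha}$, since otherwise symmetry would give $\mathbb E|\xi|^{\alpha'}<\infty$. For such a $t\ge1$, use the construction of Section C.2 with $D=2$ and $K=\lceil t^\alpha\rceil+1\le3t^\alpha$, so that $\lambda=\lceil t^\alpha\rceil$.

Let $R_1>0$ be any upper bound on the regret of the policy over $\mathscr S(\xi)$. We may assume $R_1\le T/160$. Put $\Delta=20R_1/T$ and $\eta=[2\Delta\xi/t]$. Condition (5) holds with $\kappa=4\,\mathbb E\xi^2/t^2$, and both $\Pi_1$ and the point mass on $\nu^0$ belong to $\mathscr S(\xi)$. Lemma C.1 gives
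$$R_0R_1\ge\frac{t^2\,T}{4480\,\mathbb E\xi^2}\ge\frac{(K/3)^{2/\alpha}\,T}{4480\,\mathbb E\xi^2}.\qquad∎$$
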